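# Split Group Knockoffs without Gaussian Noise: An Optimal Dimension-Free Bound on the False Discovery Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The false discovery rate (FDR) guarantee of Split Group Knockoffs (SGK) is known for Gaussian noise. We prove that the unchanged procedure satisfies $\sqrt{\mathrm{FDR}}\le\sqrt q+O(\sqrt h)$ at level $q$, where $h$ is the largest leverage of the knockoff copy. The errors are independent with equal variances and regular densities, and they may be skewed and differently distributed. The bound holds in finite samples, does not involve the signal or the number and sizes of the groups, and reduces to the known theorem for Gaussian noise. The rate $\sqrt h$ is optimal. We also treat heavy-tailed, discrete and heteroscedastic noise. For fixed-design knockoffs with an arbitrary statistic and $p$ variables, we find that the sharp condition is $h\log^3p\to0$.

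## 1. Introduction

Many selection problems concern blocks of linear contrasts, such as the differences between two language models or between two adjacent brain regions. Chen et al. (2026) introduced SGK for these problems. Their main result, Theorem 3.1, controls the group FDR when the noise is $\mathcal N(0,\sigma^2I)$. The responses in their applications are bounded embeddings and clinical scores, for which even symmetry of the noise is doubtful.

Normality is what makes the uncorrelated contrasts inside SGK independent, and a central limit theorem does not readily replace it. The selection threshold depends on all groups at once, yet a handful of signs can decide the outcome. We use instead an exact integration-by-parts identity, which measures the asymmetry of one contrast *given all the others*.

The contributions are as follows.

- We extend the theorem of Chen et al. to non-Gaussian noise, with a dimension-free error term that vanishes in the Gaussian case (Theorem 3.2). Two simple modifications cover discrete and heteroscedastic noise (Propositions 3.4 and 3.5).
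- We prove a corresponding bound for every fixed-design knockoff or group knockoff statistic, without sample splitting (Theorem 3.6).
- We show that the rate in the first bound and the growth condition in the second cannot be improved (Proposition 3.7).

## 2. Related Work

The knockoff filter (Barber & Candès, 2015) was extended to groups by Dai & Barber (2016), to linear transformations by Cao et al. (2024), and to both by Chen et al. (2026). All four guarantees assume Gaussian errors. Model-X versions (Cao et al., 2025) and their robustness theory (Barber et al., 2020; Fan et al., 2025) instead need exact or approximate knowledge of the distribution of the design.

For non-Gaussian noise, Li & Fithian (2021) justify knockoffs asymptotically in fixed dimension. Du et al. (2023) and Dai et al. (2023) obtain asymptotic control for related splitting methods through laws of large numbers, which require many discoveries. The finite-sample bounds of Du et al. (2023) and Zhang (2026) are expressed through conditional sign probabilities, which must still be bounded for a given noise law. Zhang also shows that uncorrelated scores alone do not prevent failure. A further route is Gaussian approximation of all $m$ contrasts in total variation, by Theorem 3 of Bubeck & Ganguly (2018), but that bound needs $m=o(\sqrt n)$. Our condition $h\to0$ allows $m=o(n)$. It is the condition of Huber (1973) for asymptotic normality of each contrast taken separately.

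The proofs borrow the leave-one-out argument of Barber et al. (2020). The ideas of moving a derivative between summands and of pairing a Stein kernel with a score come from work on Fisher information (Johnson & Barron, 2004; Nourdin et al., 2014).

## 3. Split Group Knockoff under Non-Gaussian Noise

Let
$$y=X\beta^*+\sigma\varepsilon,\qquad \gamma^*=D\beta^*,$$
with $X\in\mathbb R^{n\times p}$, $D\in\mathbb R^{m\times p}$ and unknown $\sigma>0$. The coordinates of $\gamma^*$ form disjoint groups $\mathbb G_1,\dots,\mathbb G_k$ of size at most $g$, and $S_0=\{l:\gamma_l^*=0\}$. A selected set $\widehat S$ has $\mathrm{FDP}=|\widehat S\cap S_0|/(|\widehat S|\vee1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$. We fix $q\in(0,1)$. The symbol $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_r$ is the $L^r$ norm of a random variable, and $C$ denotes absolute constants.

### 3.1. Procedure and FDR Control

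We recall the procedure of Chen et al. (2026). The sample is divided, independently of the noise, into $\mathcal D_1$ and $\mathcal D_2=(X_2,y_2)$, the latter of size $n_2\ge m+p$.

*Step I.* From $\mathcal D_1$, compute a path $\beta(\lambda)$, $\lambda>0$, such as the Split Group Lasso path or a constant cross-validated estimate. As in Cao et al. (2024), the path is bounded and continuous. It is otherwise arbitrary.

*Step II.* For $\nu>0$ put
$$\widetilde y=\binom{y_2/\sqrt{n_2}}{0},\qquad A_\beta=\binom{X_2/\sqrt{n_2}}{D/\sqrt\nu},\qquad A_\gamma=\binom{0}{-I_m/\sqrt\nu}.$$
Choose a diagonal $\Delta\succeq0$ and a copy $\widetilde A_\gamma$ with
$$A_\beta^\top\widetilde A_\gamma=A_\beta^\top A_\gamma,\quad \widetilde A_\gamma^\top\widetilde A_\gamma=A_\gamma^\top A_\gamma,\quad A_\gamma^\top\widetilde A_\gamma=A_\gamma^\top A_\gamma-\Delta.\tag{1}$$
Let $\gamma(\lambda)$ minimize $\frac12\|\widetilde y-A_\beta\beta(\lambda)-A_\gamma\gamma\|^2+\lambda\sum_l\|\gamma_l\|$, and set $Z_l=\sup\{\lambda:\gamma_l(\lambda)\ne0\}$, with $\sup\emptyset=0$. Define $\widetilde Z_l$ in the same way from $\widetilde A_\gamma$, and let $W_l=Z_l\operatorname{sign}(Z_l-\widetilde Z_l)$.

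For an offset $a\ge0$, let $T$ be the smallest nonzero value $t$ among the $|W_l|$ for which
$$a+\#\{l:W_l\le-t\}\le q\,\#\{l:W_l\ge t\},\tag{2}$$
or $\infty$ if there is none. Select $\widehat S=\{l:W_l\ge T\}$. SGK has $a=0$ and SGK+ has $a=1$.

We condition throughout on the design, the split, $\mathcal D_1$ and the copy. From now on $\varepsilon\in\mathbb R^{n_2}$ is the noise of $\mathcal D_2$, assumed independent of these. Let $U$ consist of the first $n_2$ rows of $\widetilde A_\gamma$, let $H$ be the orthogonal projection onto its column space, and define the *leverage*
$$h=\max_iH_{ii}.$$
It can be computed without the responses. Appendix A gives copies with $h\to0$ whenever the largest leverage of $X_2$ tends to zero and $m=o(n_2)$.

**Assumption 3.1.** The $\varepsilon_i$ are independent, with mean 0 and variance 1. Each has an absolutely continuous density $f_i$ on $\mathbb R$, and $\{f_i>0\}$ is an interval. The scores and Stein kernels
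$$\rho_i=-\frac{f_i'(\varepsilon_i)}{f_i(\varepsilon_i)},\qquad \tau_i=\frac1{f_i(\varepsilon_i)}\int_{\varepsilon_i}^\infty uf_i(u)\,du$$
satisfy $J:=\max_i\|\rho_i\|_4<\infty$ and $\kappa:=\max_i\|\tau_i-1\|_4<\infty$.

Gaussian noise has $\kappa=0$. Other examples, after standardization, are the Laplace and logistic laws, gamma laws of shape above 4, and Student laws with more than 8 degrees of freedom.

**Theorem 3.2** (FDR control without normality). *Under Assumption 3.1, let*
$$\delta=37\,\kappa J\,\frac{\sqrt h}{1-h},$$
*read as $0$ when $\kappa=0$. For every $\beta^*$, $D$, group structure and $\nu>0$:*

*(i) (Modified group FDR of SGK.)*
$$\mathbb E\left[\frac{|\widehat S\cap S_0|}{|\widehat S|+q^{-1}}\right]\le(\sqrt q+\delta)^2.$$

*(ii) (Group FDR of SGK+.)*
$$\mathbb E\left[\frac{|\widehat S\cap S_0|}{|\widehat S|\vee1}\right]\le(\sqrt q+\delta)^2.$$

The case $\kappa=0$ is Theorem 3.1 of Chen et al. (2026). If a bound $\delta\le\bar\delta<\sqrt q$ is known, running the procedure at level $(\sqrt q-\bar\delta)^2$ gives control at exactly $q$. The constant 37 has not been optimized. The proof is in Appendix B.1.

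*Remark 3.3* (Screening and multivariate responses). The bound is conditional on $\mathcal D_1$. It therefore also holds after screening on $\mathcal D_1$, on the event that the support of $\beta^*$ is retained, with $h$ computed in the reduced model. A matrix response whose noise entries satisfy Assumption 3.1 is covered by vectorization, because $I\otimes H$ has the same leverage as $H$.

### 3.2. Extension to Heavy-Tailed, Discrete and Heteroscedastic Noise

For asymptotic control, little more than a finite variance is needed.

**Proposition 3.4** (Universality). *Let the errors be i.i.d. from a fixed centered law with $\mathbb E[\varepsilon_1^2\log(2+|\varepsilon_1|)]<\infty$. Assume one of the following:*

*(a) the law satisfies Assumption 3.1, except that $\kappa$ may be infinite;*

*(b) independent centered Gaussian noise of any fixed positive variance is added to $y_2$ before Step II.*

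*Then both expectations in Theorem 3.2 are at most $q+o(1)$ as $h\to0$, uniformly in all other features of the problem.*

Case (a) includes all Student laws of finite variance, and case (b) includes discrete laws.

A larger offset also handles unequal variances and $m$ proportional to $n_2$. Let $h_0\le h$ be the largest leverage of the columns of $U$ that belong to a single group.

**Proposition 3.5** (Unequal variances). *Let the $\varepsilon_i$ be independent and centered, with $\mathbb E\varepsilon_i^2\ge1$ and $\|\varepsilon_i\|_4\le K$. For every offset $a\ge1$,*
$$\mathbb E(\mathrm{FDP}-q)_+\le C\big(K^3\sqrt{h_0}+K^2a^{-1/7}\big).$$

The price is that a nonempty selection has at least $a/q$ groups. This proposition is a finite-sample form of the law-of-large-numbers approach of Du et al. (2023) and Dai et al. (2023). The proofs are in Appendices B.2 and B.3.

### 3.3. Extension to Arbitrary Knockoff Statistics

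Now take $D=I_p$ and use the whole sample. A group knockoff matrix $\widetilde X$ satisfies $\widetilde X^\top\widetilde X=X^\top X$ and $X^\top\widetilde X=X^\top X-\Delta$, with $\Delta$ symmetric and block diagonal over the groups.

Let $W$ be any Borel function of $[X,\widetilde X]^\top y$ such that exchanging $X_{\mathbb G_l}^\top y$ with $\widetilde X_{\mathbb G_l}^\top y$ changes the sign of $W_l$ and nothing else. This includes the statistics of Barber & Candès (2015) and Dai & Barber (2016). Write $\|x\|_{\psi_2}=\sup_{r\ge2}\|x\|_r/\sqrt r$.

**Theorem 3.6** (FDR control for every statistic). *Let $h\le1/2$ be the largest leverage of $[X,\widetilde X]$. Suppose that Assumption 3.1 holds, with $\|\varepsilon_i\|_{\psi_2},\|\rho_i\|_{\psi_2}\le K$ and $\|\tau_i-1\|_{\psi_2}\le\kappa_*$. For every $0<\eta\le e^{-2}$, the modified FDR of rule (2) with $a=0$, and its FDR with $a=1$, are at most*
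$$(q+\eta)\exp\!\Big(Cg\,\kappa_*K^2\sqrt h\,\log^{3/2}(p/\eta)\Big).$$

For bounded groups and a fixed noise law, $h\log^3p\to0$ is thus sufficient. With balanced leverages this reads $p\log^3p=o(n)$. The proof is in Appendix B.4.

### 3.4. Optimality

**Proposition 3.7** (Lower bounds). *Take $D=I$ and singleton groups.*

*(i) There is a law satisfying Assumption 3.1 with the following property. For every $q\le1/2$, $\nu>0$, $a\ge0$ and integer $b\ge2$, there is a sequence of split designs and signals with $h=h_0=m/n_2=1/b$ on which the procedure, with least squares in Step I, has*
$$\lim\mathrm{FDR}\ge q\,(1+\sqrt h/5).$$

*(ii) There is a law satisfying the conditions of Theorem 3.6 with the following property. If $h=1/b\to0$ along integers $b$, $h\log p\to0$ and $h\log^3p\to\infty$, then some design, knockoff matrix and statistic with these $h$ and $p$ give $\mathrm{FDR}\to1$ for $a=1$.*

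By (i), the Gaussian conclusion $\mathrm{FDR}\le q$ is false for skewed noise, and no bound of the form $q+o(\sqrt h)$ can hold. By (ii), the absence of dimension in Theorem 3.2 is an advantage of the split construction over general knockoff statistics. The cube of the logarithm is Cramér's moderate deviation scale, which Liu & Shao (2014) found for the Benjamini–Hochberg procedure with $t$-tests. The proof is in Appendix B.5.

## 4. Conclusion

For regular independent errors of equal variance, the worst-case excess FDR of SGK has exact order $\sqrt h$, whatever the number of groups. Two questions remain open. One is whether $h_0$ can replace $h$ when $a=1$. The other is whether a similar bound holds for dependent errors.

## References

- Barber, R. F., Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.
- Barber, R. F., Candès, E. J., Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48.
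- Bubeck, S., Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. arXiv:1509.03258.
- Cao, Y., Sun, X., Yao, Y. (2024). Controlling the false discovery rate in transformational sparsity: Split Knockoffs. *JRSS B* 86.
- Cao, Y., Lin, H., Sun, X., Yao, Y. (2025). Gold after randomized sand: Model-X Split Knockoffs for controlled transformation selection. arXiv:2507.01732.
- Chen, S., Gao, Y., Fu, Y., Sun, X. (2026). Split Group Knockoffs: Controlling false discovery rate in transformational group sparsity. *ICML*.
- Dai, C., Lin, B., Xing, X., Liu, J. S. (2023). False discovery rate control via data splitting. *JASA* 118.
- Dai, R., Barber, R. F. (2016). The knockoff filter for FDR control in group-sparse and multitask regression. *ICML*.
- Du, L., Guo, X., Sun, W., Zou, C. (2023). False discovery rate control under general dependence by symmetrized data aggregation. *JASA* 118.
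- Fan, Y., Gao, L., Lv, J., Xu, X. (2025). Asymptotic FDR control with model-X knockoffs: Is moments matching sufficient? arXiv:2502.05969.
- Huber, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1.
- Johnson, O., Barron, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Relat. Fields* 129.
- Li, X., Fithian, W. (2021). Whiteout: When do fixed-X knockoffs fail? arXiv:2107.06388.
- Liu, W., Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* 42.
- Nourdin, I., Peccati, G., Swan, Y. (2014). Integration by parts and representation of information functionals. arXiv:1312.5276.
- Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
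- Watson, G. N. (1929). Theorems stated by Ramanujan (V). *Proc. London Math. Soc.* 29.
- Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

## A. Construction of Copies with Small Leverage

The third equation in (1) forces the last $m$ rows of $\widetilde A_\gamma$ to equal $\sqrt\nu\Delta-I/\sqrt\nu$. The other two then become
$$X_2^\top U=-\sqrt{n_2}\,D^\top\Delta,\qquad U^\top U=2\Delta-\nu\Delta^2.\tag{3}$$
Suppose $X_2$ has full column rank, and put $E=X_2(X_2^\top X_2)^{-1}D^\top$. For feasible $\Delta$, the solutions are
$$U=-\sqrt{n_2}\,E\Delta+OB,\qquad B^\top B=2\Delta-\nu\Delta^2-n_2\Delta E^\top E\Delta,$$
where $O$ has $m$ orthonormal columns orthogonal to $X_2$. This is the construction of Cao et al. (2024).

Choose $O$ uniformly at random, and let $H_X$ be the hat matrix of $X_2$. Then $H\preceq H_X+OO^\top$. Concentration on the sphere and a union bound give, with probability at least $1-1/n_2$,
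$$h\le\max_i(H_X)_{ii}+C\,\frac{m+\log n_2}{n_2-p}.$$

## B. Proof

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

### B.1. Proof of Theorem 3.2

We first deduce the theorem from four lemmas, which are proved afterwards. Let $U_l$ be the columns of $U$ in group $l$, and let $V_l$ be their span. Call $l$ *active* if $Z_l>0$ and $U_l\neq0$.

*Proof of Theorem 3.2.* Let $\mathcal E$ be the expectation in (i) or (ii). Label the active null groups $1,\dots,k_0$ in nonincreasing order of $Z_l$; if there are none, $\mathcal E=0$. Take the orthonormal vectors $v_l$ of Lemma B.1 and the weights $G_l$ of Lemma B.2. Put
$$\xi_l=\langle v_l,\varepsilon\rangle,\qquad A_\pm=\sum_{l\le k_0}\mathbb E\big[\mathbf 1\{\pm\xi_l>0\}G_l\big],\qquad \|x\|_*^2=\max_{j\le k_0}\frac1j\sum_{l\le j}\langle v_l,x\rangle^2.$$
Since $\xi_l<0$ implies $W_l<0$, Lemma B.2(a) and (b) give $\mathcal E\le A_+$ and $A_-\le q$.

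Almost surely $|W_l|=Z_l$, which is fixed. So $G_l$ is a function of $(W_j)_{j\ne l}$, and hence of $(H-v_lv_l^\top)\varepsilon$. Apply Lemma B.3, then Cauchy–Schwarz, then Lemma B.2(c):
$$A_+-A_-\le\sqrt{\tfrac\pi2}\sum_{l\le k_0}\mathbb E\big[G_l|\langle v_l,z\rangle|\big]\le\sqrt{A_++A_-}\,\big(2\pi\,\mathbb E\|z\|_*^2\big)^{1/2}.$$
As $\sqrt{A_++A_-}\le\sqrt{A_+}+\sqrt{A_-}$, it follows that
$$\sqrt{\mathcal E}\le\sqrt q+\big(2\pi\,\mathbb E\|z\|_*^2\big)^{1/2}.\tag{4}$$

Choose $(\chi_i,\psi_i)=(\varepsilon_i,\tau_i)$ in the definition of $z$. Lemma B.4 and $\sqrt{414\pi}<37$ finish the proof when $h<1$. If $\kappa=0$, the conclusions of Lemma B.3 hold with $z=0$ for every $h$, by Gaussian integration by parts. If $\kappa>0$ and $h=1$, there is nothing to prove. ∎

**Lemma B.1.** *The spaces $V_l$ are mutually orthogonal. Each $Z_l$ is fixed, and $W_l$ depends on $\varepsilon$ only through its projection on $V_l$. Inactive groups have $W_l=0$. Active groups have $W_l\ne0$ almost surely if $\varepsilon$ has a density. For each active null group there is a fixed unit vector $v_l\in V_l$ such that $\langle v_l,\varepsilon\rangle<0$ implies $W_l<0$.*

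*Proof.* The argument follows Lemma B.2 of Chen et al. (2026). Orthogonality holds because $U^\top U$ is diagonal by (3). Put $u(\lambda)=D\beta(\lambda)/\nu$ and
$$\zeta=U^\top y_2/\sqrt{n_2}=-\Delta\gamma^*+\sigma U^\top\varepsilon/\sqrt{n_2}.$$
Both problems in Step II have Gram matrix $I/\nu$, so they are solved by groupwise soft thresholding. This gives
$$Z_l=\sup\{\lambda:\|u_l(\lambda)\|>\lambda\},\qquad\widetilde Z_l=\sup\{\lambda:\|u_l(\lambda)+\zeta_l\|>\lambda\},$$
which proves the second and third sentences of the lemma.

Let $l$ be active and put $w_l=u_l(Z_l)$. By continuity, $\|w_l\|=Z_l$. Likewise $\widetilde Z_l=Z_l$ forces $\|w_l+\zeta_l\|^2=Z_l^2$. This is a nonconstant polynomial equation in $\varepsilon$, so it defines a Lebesgue-null set.

Continuity also shows that $\|w_l+\zeta_l\|>Z_l$ implies $\widetilde Z_l>Z_l$. For null $l$,
$$\|w_l+\zeta_l\|^2-Z_l^2=2\sigma n_2^{-1/2}\langle U_lw_l,\varepsilon\rangle+\|\zeta_l\|^2.$$
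Take $v_l=-U_lw_l/\|U_lw_l\|$. If $U_lw_l=0$, any unit vector of $V_l$ works, because $\langle v_l,\varepsilon\rangle\neq0$ implies $\zeta_l\ne0$. ∎

For $W\in\mathbb R^k$ and $a\in\{0,1\}$, let $W^l$ be $W$ with $W_l$ replaced by $|W_l|$. Let $T_l$ and $R_l$ be the threshold and the number of selections for $W^l$. Set $G_l=1/(R_l+(1-a)/q)$ if $|W_l|\ge T_l$, and $G_l=0$ otherwise. Thus $0\le G_l\le1$.

**Lemma B.2.** *For every $W$:*

*(a) the ratio in Theorem 3.2(i) for $a=0$, or in (ii) for $a=1$, equals $\sum_{l\in S_0}\mathbf 1\{W_l>0\}G_l$;*

*(b) $\sum_l\mathbf 1\{W_l<0\}G_l\le q$;*

*(c) if any $k_0$ groups are labelled $1,\dots,k_0$ in nonincreasing order of $|W_l|$, and $x_l\ge0$, then $\sum_{l\le k_0}G_lx_l\le4\max_{j\le k_0}j^{-1}\sum_{l\le j}x_l$.*

*Proof.* Part (a) holds because $W^l=W$ when $W_l>0$.

Part (b) is the argument of Barber et al. (2020). Suppose $\mathcal L=\{l:W_l<0,\ G_l>0\}$ is nonempty, and let $t=\min_{l\in\mathcal L}T_l$. The vectors $W^l$, $l\in\mathcal L$, all have the same two counts at $t$. Hence they all have $T_l=t$ and a common value $R_l=R'$. Now (2) gives $a+|\mathcal L|-1\le qR'$, which is (b).

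For (c), inequality (2) shows that at most $2R'$ groups have $|W_l|\ge t$. The labelled ones among them form an initial segment $1,\dots,j$ with $j\le2R'$. So the terms with $W_l<0$ contribute at most $(2/j)\sum_{l\le j}x_l$. The terms with $W_l>0$ are bounded in the same way, using $T$ and $|\widehat S|$. ∎

Call square-integrable functions $(\chi_i,\psi_i)$ of $\varepsilon_i$ a *Stein pair* if $\mathbb E\psi_i=1$ and
$$\mathbb E[\chi_iF(\varepsilon_i)]=\mathbb E[\psi_iF'(\varepsilon_i)]$$
for all bounded Lipschitz $F$. In particular $\mathbb E\chi_i=0$. Integration by parts shows that $(\rho_i,1)$ and $(\varepsilon_i,\tau_i)$ are Stein pairs.

**Lemma B.3.** *Let $h<1$. Given Stein pairs $(\chi_i,\psi_i)$, put*
$$c_{ij}=\frac{H_{ij}}{1-H_{ii}},\qquad z_i=\varepsilon_i-\chi_i+(\psi_i-1)\sum_{j\ne i}c_{ij}\rho_j.$$
*Let $v$ be a unit vector in the range of $H$, and let $\xi=\langle v,\varepsilon\rangle$. For every bounded Lipschitz $F$ with $F(x)=F(Hx)$,*
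$$\mathbb E[\xi F(\varepsilon)-\partial_vF(\varepsilon)]=\mathbb E[\langle v,z\rangle F(\varepsilon)].\tag{5}$$
*Moreover, every bounded Borel function $G\ge0$ of $(H-vv^\top)\varepsilon$ satisfies*
$$\mathbb E[\operatorname{sign}(\xi)G]\le\sqrt{\pi/2}\;\mathbb E\big[G|\langle v,z\rangle|\big].$$

*Proof.* Almost everywhere $\nabla F=H\nabla F$, which says that $\partial_iF=\sum_{j\ne i}c_{ij}\partial_jF$. Therefore
$$\mathbb E[\chi_iF-\partial_iF]=\mathbb E[(\psi_i-1)\partial_iF]=\sum_{j\ne i}c_{ij}\mathbb E[(\psi_i-1)\partial_jF]=\sum_{j\ne i}c_{ij}\mathbb E[(\psi_i-1)\rho_jF].$$
The last step integrates by parts in $\varepsilon_j$, on which $\psi_i$ does not depend. Add $\mathbb E[(\varepsilon_i-\chi_i)F]$, multiply by $v_i$ and sum over $i$ to get (5).

The Mills ratio $\mathfrak m(t)=\bar\Phi(|t|)/\phi(t)$ is Lipschitz, lies in $(0,\sqrt{\pi/2}]$, and satisfies $t\,\mathfrak m(t)-\mathfrak m'(t)=\operatorname{sign}(t)$ for $t\ne0$. For bounded Lipschitz $G$, identity (5) with $F=\mathfrak m(\xi)G$ gives
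$$\mathbb E[\operatorname{sign}(\xi)G]=\mathbb E[\mathfrak m(\xi)\langle v,z\rangle G].$$
Both sides integrate $G$ against finite signed measures, so the equality extends to bounded Borel $G$. ∎

The last lemma removes the dependence on the number of groups. Put $\bar h=h/(1-h)^2$.

**Lemma B.4.** *Let $t_i$ be centered functions of $\varepsilon_i$ with $\|t_i\|_4\le\kappa$, and let $z_i=t_i\sum_{j\ne i}c_{ij}\rho_j$. Then $\mathbb E\|z\|_*^2\le207\kappa^2J^2\bar h$.*

*Proof.* Let $r$ range over $1,2,4,\dots$, and let $P_r$ project onto the span of $v_1,\dots,v_{r\wedge k_0}$. Then
$$\|x\|_*^2\le2\max_r\|P_rx\|^2/r,\qquad\operatorname{tr}P_r\le r,\qquad(P_r)_{ii}\le h.\tag{6}$$
If $x$ has independent centered coordinates with $\|x_i\|_4\le\mu$, and $M$ is symmetric, then $\operatorname{Var}(x^\top Mx)\le2\mu^4\|M\|_F^2$. Hence, for $M_r\succeq0$,
$$\mathbb E\max_rx^\top M_rx\le\mu^2\Big[\max_r\operatorname{tr}M_r+\Big(2\sum_r\|M_r\|_F^2\Big)^{1/2}\Big].\tag{7}$$

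We decouple in the standard way (Vershynin, 2018, §6.1). For a set $I$ of coordinates, put
$$B_{ij}=c_{ij}\mathbf 1\{i\in I,\ j\notin I\},\qquad\theta=B\rho,\qquad z_i^I=t_i\theta_i.$$
If $I$ is uniformly random, then $z=4\,\mathbb E_Iz^I$. Jensen's inequality gives $\mathbb E\|z\|_*^2\le16\max_I\mathbb E\|z^I\|_*^2$.

Fix $I$. The matrix $B$ is a submatrix of $H$ with rescaled rows, so $\|B\|_{\rm op}\le1/(1-h)$. Since $\sum_{j\ne i}H_{ij}^2=H_{ii}(1-H_{ii})$, its rows have squared norm at most $\bar h$. Thus $\mathbb E\theta_i^4\le3J^4\bar h^2$.

Let $M_r=\operatorname{diag}(\theta)P_r\operatorname{diag}(\theta)/r$, so that $\|P_rz^I\|^2/r=t^\top M_rt$. Then $\mathbb E\|M_r\|_F^2\le3J^4\bar h^2/r$, and so
$$\mathbb E\Big(2\sum_r\|M_r\|_F^2\Big)^{1/2}\le\sqrt{12}\,J^2\bar h.$$
Next, $\operatorname{tr}M_r=\rho^\top N_r\rho$, where $N_r=B^\top\operatorname{diag}\big((P_r)_{ii}\big)B/r$. We have $\operatorname{tr}N_r\le\bar h$ and $\|N_r\|_{\rm op}\le\bar h/r$, hence $\|N_r\|_F^2\le\bar h^2/r$. By (7), $\mathbb E\max_r\operatorname{tr}M_r\le3J^2\bar h$.

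Finally, $(t_i)_{i\in I}$ is independent of $\theta$. Applying (7) conditionally on $\theta$ and using (6), we obtain
$$\mathbb E\|z\|_*^2\le32(3+\sqrt{12})\kappa^2J^2\bar h\le207\kappa^2J^2\bar h.\qquad∎$$

### B.2. Proof of Proposition 3.4

After $\eta N$ is added, with $N$ standard normal, the noise has a smooth positive density. Its score is a conditional expectation of $N/\eta$, so it lies in $L^4$. After rescaling, case (b) therefore reduces to case (a).

In case (a), let $f$ be the density, and let compact intervals $\mathcal I$ increase to $\{f>0\}$. Put
$$\chi(x)=b(x-\mu)\mathbf 1\{x\in\mathcal I\},\qquad\psi(x)=\frac1{f(x)}\int_x^\infty\chi f,$$
where $\mu=\mathbb E[\varepsilon_1\mid\varepsilon_1\in\mathcal I]\to0$, and $b\to1$ is chosen so that $\mathbb E[\varepsilon_1\chi(\varepsilon_1)]=1$. The function $\psi$ vanishes outside $\mathcal I$ and is bounded, and $(\chi,\psi)$ is a Stein pair. The variables $d_i=\varepsilon_i-\chi(\varepsilon_i)$ are i.i.d. and centered. By dominated convergence, $\alpha:=\mathbb E[d_1^2\log(3+d_1^2)]\to0$.

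The diagonal entries of $P_r/r$ are at most $1/r$ and sum to at most 1. Split $\|P_rd\|^2/r$ into three parts.

- The off-diagonal part is centered, with variance at most $2\alpha^2/r$.
- The diagonal terms with $d_i^2\le\sqrt r$ have total mean at most $\alpha$ and variance at most $\alpha/\sqrt r$.
- The remaining terms, summed over all dyadic $r$, have mean at most $\mathbb E\big[d_1^2\,\#\{r:\sqrt r<d_1^2\}\big]\le C\alpha$.

The variances are summable over dyadic $r$, so (6) gives $\mathbb E\|d\|_*^2\le C(\alpha+\sqrt\alpha)$. Inequality (4) holds for any Stein pairs. With the triangle inequality and Lemma B.4, it yields
$$\sqrt{\mathcal E}\le\sqrt q+C(\alpha+\sqrt\alpha)^{1/2}+37\,\|\psi(\varepsilon_1)-1\|_4\,J\sqrt{\bar h}.$$
Let $h\to0$, and then let $\mathcal I$ increase. ∎

### B.3. Proof of Proposition 3.5

Keep the labels and the variables $\xi_l$ of Appendix B.1. Put $M_j=\sum_{l\le j}(2\cdot\mathbf 1\{\xi_l\ge0\}-1)$.

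Suppose $R=|\widehat S|>0$. Let $j$ count the active nulls with $Z_l\ge T$, and let $V^\pm$ count those among them with $\pm W_l>0$. Lemma B.1 and (2) give
$$V^+\le(j+M_j)/2,\qquad V^-\ge(j-M_j)/2,\qquad a+V^-\le qR.$$
If $j\le a$, then $\mathrm{FDP}\le q$. In general $\mathrm{FDP}\le q+M_j/R$. If $M_j\le j/3$, then $R\ge V^-\ge j/3$. Otherwise $\mathrm{FDP}\le1\le3M_j/j$. In all cases, with an empty maximum read as zero,
$$(\mathrm{FDP}-q)_+\le3\max_{a<j\le k_0}(M_j)_+/j.$$

Let $w=a^{-1/7}$. Choose a nondecreasing function $\vartheta$ that equals $-1$ on $(-\infty,-w]$ and $1$ on $[0,\infty)$, with $|\vartheta'|\le C/w$ and $|\vartheta''|\le C/w^2$. Then $F_j:=\sum_{l\le j}\vartheta(\xi_l)\ge M_j$. Since $v_{li}^2\le h_0$ and $\operatorname{Var}\xi_l\ge1$, the Berry–Esseen theorem gives
$$\mathbb EF_j/j\le C(w+K^3\sqrt{h_0}).$$

Put $p_i=\sum_{l\le j}v_{li}^2\le1$, so that $\sum_ip_i=j$. Orthonormality gives $\|\nabla F_j\|^2\le Cj/w^2$, and also $|\partial_i^2F_j|\le Cp_i/w^2$. Let $\varepsilon^{(i)}$ be $\varepsilon$ with coordinate $i$ set to zero. Taylor's formula at $\varepsilon^{(i)}$ and independence show that
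$$\begin{aligned}\mathbb E\big(F_j(\varepsilon)-F_j(\varepsilon^{(i)})\big)^2&\le2K^2\,\mathbb E\big(\partial_iF_j(\varepsilon^{(i)})\big)^2+CK^4p_i/w^4\\&\le4K^2\,\mathbb E\big(\partial_iF_j(\varepsilon)\big)^2+CK^4p_i/w^4.\end{aligned}$$
By the Efron–Stein inequality, $\operatorname{Var}(F_j/j)\le CK^4/(jw^4)$.

Consider the grid $j_s=\lceil a(1+w)^s\rceil$, $s\ge0$, which has $\sum_s1/j_s\le2/(aw)$. Every integer $j>a$ satisfies $j_s\le j\le(1+w)j_s$ for some $s$, and then $(F_j)_+/j\le(F_{j_s})_+/j_s+w$. Consequently
$$\mathbb E\max_{a<j\le k_0}(F_j)_+/j\le C\big(w+K^3\sqrt{h_0}+K^2a^{-1/2}w^{-5/2}\big).$$
Since $K\ge1$ and $a^{-1/2}w^{-5/2}=w$, the claim follows. ∎

### B.4. Proof of Theorem 3.6

Here $H$ projects onto the column space of $[X,\widetilde X]$. Lemma B.3 applies with $(\chi_i,\psi_i)=(\varepsilon_i,\tau_i)$. Fix a unit vector $v$ in the range of $H$, and put $\xi=\langle v,\varepsilon\rangle$, $Q=\langle v,z\rangle$ and $L=\log(p/\eta)\ge2$.

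*Tail bounds.* For independent centered $x_i$ and $r\ge2$,
$$\Big\|\sum_ib_ix_i\Big\|_r\le C_0\sqrt r\,\|b\|\max_i\|x_i\|_{\psi_2},$$
with an absolute constant $C_0\ge1$ (Vershynin, 2018, §2.6). Decouple as in Lemma B.4. Apply this inequality conditionally on $\theta$, then Minkowski's inequality in $L^{r/2}$, then the same inequality to each $\theta_i$:
$$\|Q\|_r\le4C_0\kappa_*\sqrt r\max_I\Big\|\Big(\sum_iv_i^2\theta_i^2\Big)^{1/2}\Big\|_r\le4C_0^2\kappa_*Kr\sqrt{\bar h}.$$
Set $\omega=4eC_0^2\kappa_*KL\sqrt{\bar h}$ and $t_0=eC_0K\sqrt L$. Unit variance gives $K\ge1/\sqrt2$, so $t_0\ge e$. Markov's inequality with $r=L$ yields
$$\mathbb P(|\xi|>t_0)\le e^{-L},\qquad\mathbb E(|Q|-\omega)_+\le\omega e^{-L}.\tag{8}$$

*One reflection.* Let $f(t,x)$ be the density of $H\varepsilon$ on the range of $H$, where $t$ is the coordinate along $v$. Put $\bar Q=\mathbb E[Q\mid H\varepsilon]$. Identity (5) says that $\partial_tf=(\bar Q-t)f$ in the sense of distributions, and the right side is integrable. So for almost every $x$, a version of $\ell(t)=f(t,x)/\phi(t)$ is locally absolutely continuous, with $\ell'=\bar Q\ell$.

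Since $|\ell'|\le\omega\ell+(|\bar Q|-\omega)_+\ell$, Grönwall's inequality gives, for $|t|\le t_0$,
$$\ell(t)\le e^{2t_0\omega}\Big[\ell(-t)+\int_{-|t|}^{|t|}(|\bar Q(u,x)|-\omega)_+\,\ell(u)\,du\Big].$$
Let $F$ be a Borel function of $H\varepsilon$ with values in $[0,1]$, and let $\mathcal R_v=I-2vv^\top$. Multiply the last display by $\phi(t)F(t,x)$ and integrate over $|t|\le t_0$ and $x$. Because $2\bar\Phi(|u|)\le\sqrt{2\pi}\,\phi(u)$, the inner integral contributes at most $\sqrt{2\pi}\,\mathbb E(|\bar Q|-\omega)_+$ inside the bracket. Jensen's inequality and (8) now give
$$\begin{aligned}\mathbb EF(\varepsilon)&\le e^{2t_0\omega}\big[\mathbb EF(\mathcal R_v\varepsilon)+\sqrt{2\pi}\,\omega e^{-L}\big]+e^{-L}\\&\le e^{3t_0\omega}\big[\mathbb EF(\mathcal R_v\varepsilon)+e^{-L}\big].\end{aligned}\tag{9}$$

*Swapping a group.* Let $V_l$ now be the column space of $(X-\widetilde X)_{\mathbb G_l}$. It is orthogonal to every $X_j+\widetilde X_j$, and to $X_j$ and $\widetilde X_j$ for $j\notin\mathbb G_l$. Consider the map that negates $V_l$ and fixes its orthogonal complement. It swaps the columns of group $l$ with their knockoffs and fixes all other columns.

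For null $l$ this map fixes $X\beta^*$, so applying it to $\varepsilon$ changes only the sign of $W_l$. It is a product of at most $|\mathbb G_l|$ reflections $\mathcal R_v$. Iterating (9) gives
$$\mathbb E[\mathbf 1\{W_l>0\}G_l]\le e^{3gt_0\omega}\big(\mathbb E[\mathbf 1\{W_l<0\}G_l]+|\mathbb G_l|e^{-L}\big).$$
Summing over $l\in S_0$ and using Lemma B.2(a) and (b), we get the bound $e^{3gt_0\omega}(q+\eta)$. Since $\bar h\le4h$, this is the claim. ∎

### B.5. Proof of Proposition 3.7

*Part (i).* Let $\sigma=1$, and let all errors have the law of $(5-\Gamma)/\sqrt5$, where $\Gamma$ is gamma with shape 5 and scale 1. The Stein kernel is $\Gamma/5$ and the score is $\sqrt5(4/\Gamma-1)$. Both lie in $L^4$, so Assumption 3.1 holds.

Let $\bar\varepsilon$ be the mean of $b$ errors, let $N=5b$, and put $\pi_b=\mathbb P(\bar\varepsilon>0)$. Ramanujan's inequality (Watson, 1929) states that
$$\pi_b=\mathbb P(\mathrm{Poisson}(N)\ge N)=\tfrac12+\vartheta_N\,e^{-N}N^N/N!,\qquad\tfrac13<\vartheta_N<\tfrac12.$$
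Stirling's bounds then give $\frac12+\frac1{3e\sqrt N}\le\pi_b<0.6$. Hence
$$\frac{\pi_b}{1-\pi_b}\ge1+\frac4{3e\sqrt{5b}}\ge1+\frac1{5\sqrt b}.\tag{10}$$

Take $X_2=I_k\otimes\mathbf 1_b$, $X_1=-X_2$, and $\Delta=sI$ with $s=2/(k+\nu)$. Then $U=-s\sqrt{n_2}X_2/b$ solves (3), and $h=h_0=1/b$. Let $\lfloor\theta k\rfloor$ coefficients equal $k$ and the others zero, with $\theta\in(0,1)$ chosen below. We let $k\to\infty$.

The least squares estimate $\widehat\beta_l$ has the law of $\beta_l^*-\bar\varepsilon$. With $\bar y_l$ the mean of cell $l$ in $\mathcal D_2$, the formulas in Lemma B.1 become
$$\nu Z_l=|\widehat\beta_l|,\qquad\nu\widetilde Z_l=|\widehat\beta_l-\nu s\bar y_l|.$$
Since $\nu s\to0$, a null $W_l$ has the sign of $\widehat\beta_l\bar y_l$ with probability tending to one. A non-null $W_l$ tends to $+\infty$ in probability.

Put $P_\pm(t)=\mathbb P(\mp\bar\varepsilon\ge t)$. The cells are independent. By the law of large numbers and monotonicity, the following limits hold in probability, uniformly over bounded $t>0$:
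$$\begin{aligned}\#\{l:\nu W_l\ge t\}/k&\to\theta+(1-\theta)\big[\pi_bP_+(t)+(1-\pi_b)P_-(t)\big],\\ \#\{l:\nu W_l\le-t\}/k&\to(1-\theta)\big[(1-\pi_b)P_+(t)+\pi_bP_-(t)\big].\end{aligned}$$
The second limit minus $q$ times the first is
$$(1-\theta)\big[(1-\pi_b-q\pi_b)P_+(t)+(\pi_b-q+q\pi_b)P_-(t)\big]-q\theta.$$
Both coefficients in the bracket are positive, so this function is continuous and strictly decreasing. Choose $\theta$ so that it vanishes at $t=3$. Then $\nu T\to3$ in probability.

As $\bar\varepsilon\le\sqrt5<3$, we have $P_-(3)=0$. At the threshold, the ratio of false selections to negative statistics therefore tends to $\pi_b/(1-\pi_b)$, while the ratio of negative statistics to selections tends to $q$. Thus $\mathrm{FDP}\to q\pi_b/(1-\pi_b)$ in probability. Bounded convergence and (10) prove (i).

*Part (ii).* Let the errors have the law of a centered Bernoulli$(1/3)$ variable plus an independent $\mathcal N(0,7/9)$ variable. This law is sub-Gaussian, with variance 1 and positive third moment. Its score function satisfies $|\frac79\rho(u)-u|\le1$, so the score is sub-Gaussian too.

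For $u\ge2$ we have $u\le2\rho(u)$. Hence $\int_x^\infty uf(u)\,du\le2f(x)$ for $x\ge2$, and the left tail is treated in the same way. By continuity the Stein kernel is bounded, so the conditions of Theorem 3.6 hold.

Take $\sigma=1$, $\beta^*=0$, $X=I_p\otimes\mathbf 1_b$, $\widetilde X=-X$ and $W_l=(X_l-\widetilde X_l)^\top y/(2\sqrt b)$. Then $h=1/b$, and the $W_l$ are independent standardized sums of $b$ errors. Cramér's theorem (Petrov, 1975, Ch. VIII) gives, for $t\to\infty$ with $t=o(\sqrt b)$,
$$\mathbb P(\pm W_l\ge t)=(1+o(1))\,\bar\Phi(t)\exp\Big\{\pm\frac{t^3}{6\sqrt b}\big(\mathbb E\varepsilon_1^3+o(1)\big)\Big\}.$$
Choose $t$ with $p\bar\Phi(t)=1$. Then $t\sim\sqrt{2\log p}$, so $t=o(\sqrt b)$ and $t^3/\sqrt b\to\infty$. It follows that $p\,\mathbb P(W_l\ge t)\to\infty$ and $p\,\mathbb P(W_l\le-t)\to0$.

With probability tending to one, at least $1/q$ statistics exceed $t$ and none lies below $-t$. Rule (2) then selects a nonempty set, and every selected group is null. Hence $\mathrm{FDR}\to1$. ∎
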